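# The Best Secrecy Gain of Lattices from Binary Tailbiting Codes of Large Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Construction A lattices from binary formally self-dual codes on the Gaussian wiretap channel. Bollauf, Lin, and Ytrehus obtained their best such lattices in large dimensions by tailbiting rate $1/2$ convolutional codes. We determine how far this construction can be improved. As the dimension $n$ and the memory $m$ both tend to infinity, its largest secrecy gain is
$$\frac{(4-2\sqrt2)^{n/2}}{\bigl[2\cosh\bigl(\kappa\, n\,2^{-m/2-1}\bigr)\bigr]^{1+o(1)}},$$
where $\kappa$ is defined by a variational problem and $0.085<\kappa<0.143$. Tailbiting codes therefore come within a factor $1-o(1)$ of the best binary linear formally self-dual code if and only if $2^m/n^2\to\infty$. The same condition is necessary for any such code with a $2^m$-state trellis, time-invariant or not.

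## I. Introduction

Wyner's wiretap channel [2] is the basic model of *physical layer security*. For its Gaussian version, a lattice coset code is assessed by the *secrecy gain*, which compares the theta series of the lattice with that of $\mathbb Z^n$ [3], [4].

Bollauf, Lin, and Ytrehus [1] introduced *formally unimodular* lattices and obtained them by Construction A from formally self-dual codes. Their best examples in dimensions $32$, $40$, and $70$ come from *tailbiting* convolutional codes of rate $1/2$. These codes are isodual, and their weight enumerators can be computed in time polynomial in the length and in the number $2^m$ of encoder states. This raises two questions. How much secrecy gain is lost by using only such codes, and how large must $m$ be?

Earlier work gives numerical searches [1], [6], averaging bounds for even unimodular lattices [3], [4], and upper bounds evaluated dimension by dimension [5], [7]. Kominers [8] recently showed that the secrecy function of a lattice from a binary self-dual code is never below $1$. The closest asymptotic result is due to Cohn and de Courcy-Ireland [9]. It implies that the least value of $\Theta_\Lambda(i)$ over lattices of volume one tends to $2$. Trellis complexity has been compared with *coding* gain [10], but we know of no corresponding tradeoff for secrecy gain.

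This work determines the tradeoff for binary rate $1/2$ tailbiting codes as $n,m\to\infty$ (Theorem 2). We also prove a converse of the same form, with an explicit constant, for every binary linear formally self-dual code with a small trellis (Theorem 1). Both concern the strong secrecy gain, and neither assumes that it is attained at the symmetry point.

The main difficulty is time invariance. The weight enumerator must be evaluated at the point where the cutoff rate equals $1/2$. Averaging is classical for time-varying codes [11], but a time-invariant encoder has only $2m+2$ random bits (see [12]), while we must control paths of length $2^{m/2}$ and more. We average only over paths shorter than $2m$ and prove a spectral gap that handles the rest.

Several tools are borrowed: binomial moments of the weight distribution [13], the cut-set bound for tailbiting trellises (see [14]), and the MacWilliams identity for state transition matrices [15], [16]. The picture of two nearly equal leading eigenvalues comes from the theory of first-order phase transitions [17], and Appendix B uses a Peierls-type argument.

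## II. Definitions and Preliminaries

### A. Notation

All codes are binary and linear, $n=2k$, and $\mathrm w(\cdot)$ is the Hamming weight. Norms are Euclidean norms and the associated operator norms. We fix
$$x=\sqrt2-1,\qquad \gamma=1+x^2=4-2\sqrt2,\qquad \rho=4\sqrt2\,x^2<0.971 .$$
Note that $1+x=\sqrt2$ and $1-x=\sqrt2\,x$.

Let $H(s)=\ln(2\cosh s)$ for $s\ge0$. This function is $1$-Lipschitz and $H(s)\ge\max\{s,\ln2\}$. Hence $H((1+o(1))s)=(1+o(1))H(s)$.

### B. On Codes and Lattices

An $[n,k]$ code $\mathcal C$ is *formally self-dual* if $\mathcal C$ and $\mathcal C^\perp$ have the same weight enumerator $W_{\mathcal C}$. We write
$$Z(\mathcal C)=W_{\mathcal C}(1,x)=\sum_{c\in\mathcal C}x^{\mathrm w(c)} .$$
The lattice $\Lambda_{\rm A}(\mathcal C)=(\mathcal C+2\mathbb Z^n)/\sqrt2$ has volume one. With $\Theta_\Lambda(i\tau)=\sum_{v\in\Lambda}e^{-\pi\tau\|v\|^2}$, its secrecy function is $\Xi(\tau)=\Theta_{\mathbb Z^n}(i\tau)/\Theta_{\Lambda_{\rm A}(\mathcal C)}(i\tau)$.

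**Definition 1 (Secrecy gain and loss).** The *secrecy gain* is $\xi(\mathcal C)=\sup_{\tau>0}\Xi(\tau)$. The *loss* is $\Delta(\mathcal C)=\ln\bigl(\gamma^k/\xi(\mathcal C)\bigr)$.

Coordinates are grouped into consecutive pairs, called *sections*. Let $S$ be a random set containing each coordinate independently with probability $x$, and let $P(S)$ be its law. If $\mathcal C_S$ is the subcode supported in $S$, then
$$Z(\mathcal C)=\mathbb E\,|\mathcal C_S| .$$
For a set $J$ of $|J|$ sections, let $X_J$ be the number of elements of $S$ in those sections, minus $|J|$. Call $J$ *low* if $X_J<0$ and *high* if $X_J>0$. Direct calculation gives $\mathbb E\,2^{X_J}=1$ and $\mathbb E\,2^{X_J/2}=\rho^{|J|}$. Therefore
$$\Pr[X_J\ge0]\le\rho^{|J|},\qquad \mathbb E\bigl[2^{X_J}\mathbf 1_{X_J\le0}\bigr]\le\rho^{|J|}.\tag{1}$$

### C. On Tailbiting Codes

**Definition 2 (Tailbiting code).** A *tailbiting code of memory at most $m$* is a code of dimension $k$ of the form
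$$\mathcal C(g,k)=\{ug \bmod (D^k-1): u\in\mathbb F_2[D]\},$$
where $g=(g_1,g_2)\in\mathbb F_2[D]^2$ has degree at most $m$. The two coefficients of each power of $D$ form a section.

These codes are isodual [1, App. C], hence formally self-dual. The dimension is $k$ exactly when $\gcd(g_1,g_2)$ is invertible modulo $D^k-1$, so we may take $g_1,g_2$ coprime. We call $g$ *admissible* if, in addition, its degree is exactly $m$. We put $\tilde g=D^mg(1/D)$ and $g^\perp=(\tilde g_2,\tilde g_1)$. Both are admissible when $g$ is.

For admissible $g$, the $2m\times2m$ Sylvester matrix and the $m\times m$ Bezout matrix of $g_1,g_2$ are nonsingular [18].

**Definition 3 (Trellis).** A code *has a $2^m$-state trellis* if it is the set of label sequences of the closed paths going once around a graph with $k$ cyclically ordered layers. Each layer has at most $2^m$ vertices, and each edge joins a layer to the next and carries two bits.

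This includes conventional and time-varying trellises, in any coordinate order, and the codes of Definition 2.

For $g\in\mathbb F_2[[D]]^2$ with $g(0)\ne0$, the *truncated code* $\mathcal T_t(g)=\{ug\bmod D^t\}$ is a $[2t,t]$ code.

**Definition 4 (The constant $\kappa$).** Let
$$\kappa_t(g)=\sum_{u \bmod D^t,\ u(0)=1}x^{\mathrm w(ug\bmod D^t)},\qquad \kappa=\inf_{t\ge1,\ g(0)\neq0}\kappa_t(g),\qquad \underline\kappa=\frac{x^2}2 .$$

Sorting words by their first nonzero section gives
$$Z(\mathcal T_t(g))=1+\kappa_1(g)+\dots+\kappa_t(g).\tag{2}$$

**Lemma 1.** *On $b$ consecutive sections, let $\mu_b$ be the maximum of $X_J$ over all final segments $J$, including the empty one. Then $\mathbb E\,2^{\mu_b}\ge1+\underline\kappa b$.*

*Proof:* We have $\mu_{j+1}=\max\{\mu_j+X,0\}$, where $X\in\{-1,0,1\}$ belongs to the new section. Since $\mathbb E\,2^X=1$ and $\Pr[X=-1]=2x^2$,
$$\mathbb E\,2^{\mu_{j+1}}=\mathbb E\,2^{\mu_j}+x^2\Pr[\mu_j=0].$$
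As $J$ grows, $2^{X_J}$ is a martingale of mean one. The maximal inequality gives $\Pr[\mu_j\ge1]\le1/2$. ∎

**Lemma 2.** *We have $\underline\kappa\le\kappa\le2x^3$. In particular, $0.085<\kappa<0.143$.*

*Proof:* The upper bound is $\kappa_2(g)$ for $g=(1,1+D)$.

For the lower bound, fix $g\bmod D^t$ and choose the remaining coefficients uniformly. If $u(0)=1$, the later sections of $ug$ are independent and uniform. Each has two possible inputs and contributes a mean factor $(1+x)^2/4=1/2$. Thus
$$\mathbb E\bigl[\kappa_j(g)\mid g\bmod D^t\bigr]=\kappa_t(g),\qquad j\ge t.\tag{3}$$
The subcode of $\mathcal T_b(g)$ supported on a final segment $J$ has dimension $|J|$, so $\dim\mathcal T_b(g)_S\ge\mu_b$. Lemma 1 gives $Z(\mathcal T_b(g))\ge\underline\kappa b$ for every $g$. Average this using (2) and (3), and let $b\to\infty$, to get $\kappa_t(g)\ge\underline\kappa$. ∎

## III. Secrecy Function of a Construction A Lattice

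The theta series of $\Lambda_{\rm A}(\mathcal C)$ is $W_{\mathcal C}(\vartheta_3(2z),\vartheta_2(2z))$, and $\vartheta_3^2(z)=\vartheta_3^2(2z)+\vartheta_2^2(2z)$ [19, Chs. 4 and 7]. Hence
$$\Xi(\tau)=\Phi(y):=\frac{(1+y^2)^k}{W_{\mathcal C}(1,y)},\qquad y=\frac{\vartheta_2(2i\tau)}{\vartheta_3(2i\tau)}\in(0,1).$$
The point $\tau=1$ corresponds to $y=x$ (cf. [1, Sec. V]).

**Lemma 3.** *Let $\mathcal C$ be formally self-dual. Then $\Delta(\mathcal C)\le\ln Z(\mathcal C)$. If $0\le z\le\ln Z(\mathcal C)$ and $z=o(k)$, then $\Delta(\mathcal C)\ge(1-o(1))z$.*

*Proof:* The first claim is $\xi(\mathcal C)\ge\Phi(x)$.

By the MacWilliams identity, $\Phi$ is invariant under $y\mapsto(1-y)/(1+y)$. It therefore suffices to bound $\Phi$ on $(0,x]$. With $B_j=\sum_{|S|=j}|\mathcal C_S|$,
$$W_{\mathcal C}(1,y)=\sum_jB_j\,y^j(1-y)^{n-j}.$$
So $\mathcal C$ and $\mathcal C^\perp$ have the same $B_j$. Since $|\mathcal C_S|=2^{|S|-k}|(\mathcal C^\perp)_{S^c}|$, the numbers $b_j=2^{-j/2}B_{k+j}$ satisfy $b_j=b_{-j}$. Consequently
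$$\frac{W_{\mathcal C}(1,y)}{(y(1-y))^k}=\sum_{j=-k}^k b_j\Bigl(\frac{\sqrt2\,y}{1-y}\Bigr)^j$$
is smallest at $y=x$.

Define $y_*\in(0,x]$ by $y_*(1-y_*)=x(1-x)e^{-z/k}$. We obtain
$$W_{\mathcal C}(1,y)\ge\max\Bigl\{1,\Bigl(\frac{y(1-y)}{y_*(1-y_*)}\Bigr)^k\Bigr\}.$$
The derivative of $(1+y^2)/(y(1-y))$ has the sign of $y^2+2y-1$. It is negative on $(0,x)$ and zero at $x$. Using the first bound for $y\le y_*$ and the second for $y_*\le y\le x$ gives $\xi(\mathcal C)\le(1+y_*^2)^k$.

Finally, $y_*\to x$, and $\ln(1+y^2)$ and $\ln(y(1-y))$ have the same nonzero derivative at $x$. Hence $k\ln\bigl(\gamma/(1+y_*^2)\bigr)=(1-o(1))z$. ∎

## IV. Upper Bounds on the Secrecy Gain

**Theorem 1.** *Let $\mathcal C$ be a formally self-dual $[2k,k]$ code. The following hold uniformly in $\mathcal C$ as $k\to\infty$ and, in (b) and (c), $m\to\infty$.*

*(a) $\Delta(\mathcal C)\ge\ln2-o(1)$.*

*(b) If $\mathcal C$ is a tailbiting code of memory at most $m$, then $\Delta(\mathcal C)\ge(1-o(1))\,H(\kappa k2^{-m/2})$.*

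*(c) If $\mathcal C$ has a $2^m$-state trellis, then $\Delta(\mathcal C)\ge(1-o(1))\,H(\underline\kappa k2^{-m/2})$.*

*Proof:* All three right-hand sides are $o(k)$. By Lemma 3 it suffices to prove the bounds for $\ln Z(\mathcal C)$.

(a) We have $\dim\mathcal C_S\ge\max\{0,|S|-k\}$. By (1), $Z(\mathcal C)\ge2-2\rho^k$.

If $k<2^{m/3}$, then $k2^{-m/2}\to0$ and (a) implies the other two parts. Assume from now on that $k\ge2^{m/3}$.

Divide the cycle of sections alternately into $N=\lfloor k/(m^3+m^2)\rfloor$ *gaps* of length $b=m^3$ and $N$ *markers* of length at least $m^2$. Then $Nb=(1-o(1))k$. We keep only those $S$ for which every marker is low or high, and classify them by the resulting cyclic pattern.

In a nonconstant pattern, each maximal run of high markers determines an arc $I=F\cup M\cup F'$. Here $M$ consists of those markers and the gaps between them, and $F,F'$ are the gaps just before and after $M$. These arcs are disjoint.

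(b) Let $g$ be coprime of degree $m'\le m$, and form $\tilde g$ with respect to $m'$. The words $ug$ with $\deg u<|I|-m'$, shifted to $I$, form a subcode of dimension at least $|I|-m$.

Let $\mu$ be the dimension of the subcode of $\mathcal T_b(g)$ supported in $S\cap F$. Define $\nu$ in the same way from $\mathcal T_b(\tilde g)$ and the reversal of $S\cap F'$. The conditions that $ug$ vanish outside $S$ have rank at most $b-\mu$ on $F$, at most $b-\nu$ on $F'$, and at most $|M|-X_M$ on $M$. Thus $Q=\dim\mathcal C_S$ satisfies
$$Q\ge\sum_{\text{arcs}}(\mu+X_M+\nu-m).\tag{4}$$
For the all-low and all-high patterns we use $Q\ge0$ and $Q\ge|S|-k$, respectively.

For a fixed pattern, the expectation of the resulting bound on $2^Q$ factors over markers and gaps.

- Each marker contributes at least $1-\rho^{m^2}$, by (1).
- A gap between markers of the same type contributes $1$.
- A gap between markers of different types contributes at least $h=\kappa b2^{-m/2}$, because $\mathbb E\,2^\mu,\mathbb E\,2^\nu\ge\kappa b$ by (2).

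Different patterns are disjoint events. Summing over them gives
$$\begin{aligned}\mathbb E\,2^Q&\ge(1-\rho^{m^2})^N\bigl[(1+h)^N+(1-h)^N\bigr]\\&\ge(1-\rho^{m^2})^N(1-h^2)^{N/2}\,2\cosh(Nh).\end{aligned}\tag{5}$$
Both $\rho^{m^2}$ and $h^2$ are $o(h)$. The logarithm of the last expression is therefore $(1-o(1))H(Nh)$, which proves (b).

(c) Put $Q=\frac12\bigl(\dim\mathcal C_S+\dim(\mathcal C^\perp)_S\bigr)$. Formal self-duality and the Cauchy–Schwarz inequality give $Z(\mathcal C)\ge\mathbb E\,2^Q$.

Let $J$ be any proper arc. Two closed paths with the same pair of states at the ends of $J$ can be spliced, so their codewords differ by an element of $\mathcal C_J\oplus\mathcal C_{J^c}$. This subcode therefore has codimension at most $2m$ in $\mathcal C$. Since $\dim(\mathcal C^\perp)_J=2|J|-k+\dim\mathcal C_{J^c}$,
$$\dim\mathcal C_J+\dim(\mathcal C^\perp)_J\ge2|J|-2m .$$
Requiring support in $S$ imposes $|J|-X_J$ conditions on each of these two codes. Hence $Q\ge\sum_J(X_J-m)$ for any family of disjoint arcs.

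Inside each $I$, let $J$ consist of $M$, the best final segment of $F$, and the best initial segment of $F'$. This gives (4), with $\mu$ and $\nu$ distributed as in Lemma 1. The bounds for constant patterns still hold. So (5) holds with $\underline\kappa$ in place of $\kappa$. ∎

## V. Secrecy Gain of Tailbiting Lattices

We now show that Theorem 1(b) is attained. Use the shift-register trellis of $g$, with states $(u_{t-1},\dots,u_{t-m})$. Let $\mathsf A=\mathsf A(g)$ have entry $x^{\mathrm w(c)}$ in position $(s',s)$ if there is a branch from $s$ to $s'$ with output $c$, and entry $0$ otherwise. For admissible $g$,
$$Z(\mathcal C(g,k))=\operatorname{tr}\mathsf A^k .$$

For a set $S$ of coordinates in $t$ sections, an *$S$-path* is a path of length $t$ whose output is supported in $S$. Let $\mathsf M_S(s',s)$ count the $S$-paths from $s$ to $s'$. Then $\mathsf A^t=\sum_SP(S)\mathsf M_S$.

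Put $\varepsilon=2^{-m/2}$. Let $\mathbf e_0$ be the indicator of the zero state and let $\mathbf e_1=\varepsilon\mathbf 1$. Reversing time shows that $\mathsf A(g)^{\mathsf T}$ equals $\mathsf A(\tilde g)$ up to a permutation of states that fixes $\mathbf e_0$ and $\mathbf e_1$. Also $\mathsf A(g^\perp)=\mathsf A(\tilde g)$. We need the following form of the identity of [15], [16].

**Lemma 4.** *For admissible $g$ there is an orthogonal matrix $\mathsf U$ that exchanges $\mathbf e_0$ and $\mathbf e_1$ and satisfies, for all $S$,*
$$P(S)\,\mathsf U\mathsf M_S(g)\mathsf U^{\mathsf T}=P(S^c)\,\mathsf M_{S^c}(g^\perp).$$
*In particular, $\mathsf U\mathsf A(g)\mathsf U^{\mathsf T}=\mathsf A(\tilde g)$.*

*Proof:* Write $g_1(Y)\tilde g_2(D)+g_2(Y)\tilde g_1(D)=(1+YD)\,q(Y,D)$. The coefficient matrix of $q$ is the Bezout matrix with its columns reversed. It defines a nondegenerate pairing $\langle\cdot,\cdot\rangle$ of the two state spaces.

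For branches $(s,c,s')$ of $g$ and $(r,d,r')$ of $g^\perp$, comparing coefficients gives
$$\langle s,r\rangle+c\cdot d+\langle s',r'\rangle=0 .$$
Both branch spaces have dimension $m+1$ in a space of dimension $2m+2$, so they are orthogonal complements.

Set $\mathsf U(r,s)=\varepsilon(-1)^{\langle s,r\rangle}$. On one section, the indicator that $c$ is supported in $S$ equals $2^{|S|-2}\sum_d(-1)^{c\cdot d}$, summed over $d$ supported in $S^c$. Summing characters over the branch space gives $\mathsf U\mathsf M_S(g)\mathsf U^{\mathsf T}=2^{|S|-1}\mathsf M_{S^c}(g^\perp)$. Now use $2^{|S|-1}P(S)=P(S^c)$ and multiply over sections. ∎

In the next two lemmas, $g$ is uniform among the $4^{m+1}$ pairs of degree at most $m$, and $\ell=\lceil0.95m\rceil$. The proofs are in Appendices A and B.

**Lemma 5.** *Fix $\delta>0$. With probability bounded away from zero as $m\to\infty$, $g$ is admissible and the following hold for $f=g$ and $f=\tilde g$.*

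*(i) $\kappa_{2\ell+1}(f)\le\kappa+3\delta$ and $Z(\mathcal T_{2\ell+1}(f))\le m^2$.*

*(ii) $\mathbf e_0^{\mathsf T}\mathsf A(f)^{2\ell+1}\mathbf e_0\le1+2^{-0.54m}$.*

*(iii) $\|\mathsf A(f)^\ell\mathbf e_0\|\le m$ and $\|(\mathsf A(f)-\mathsf I)\mathsf A(f)^\ell\mathbf e_0\|^2\le2^{-0.51m}$.*

**Lemma 6.** *Let $t_0=m^{11}\lfloor m/2\rfloor$. Outside an event of probability $o(1)$, every admissible $g$ satisfies $\|\mathsf A^t\|\le3m^4$ for $0\le t\le t_0$, and*
$$\mathsf A^{t_0}=\mathsf F+\mathsf E,\qquad \operatorname{rank}\mathsf F\le2,\qquad\|\mathsf E\|=O(m^{-3}).$$

**Proposition 1.** *For all large $m$ there is an admissible $g$ such that $\mathsf A(g)$ has two simple real eigenvalues $1\pm(\kappa+o(1))\varepsilon$, and all its other eigenvalues have modulus less than $2^{-1/t_0}$.*

*Proof:* Let $\delta\to0$ slowly enough, and choose $g$ satisfying both lemmas. Put $\zeta=2^{-0.255m}$, and let $\tilde O$ hide factors polynomial in $m$. Note that $\tilde O(\zeta^2)=o(\varepsilon)$.

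*Step 1: approximate eigenvectors.* Define
$$\mathsf R=\mathsf A^\ell(\mathbf e_0\ \ \mathbf e_1),\qquad \mathsf L=(\mathbf e_0\ \ \mathbf e_1)^{\mathsf T}\mathsf A^\ell .$$
By Lemma 5(iii), Lemma 4, and time reversal, $\|\mathsf R\|$ and $\|\mathsf L\|$ are $O(m)$, while $\|(\mathsf A-\mathsf I)\mathsf R\|$ and $\|\mathsf L(\mathsf A-\mathsf I)\|$ are $O(\zeta)$. The same symmetries give
$$(\mathbf e_0\ \ \mathbf e_1)^{\mathsf T}\mathsf A^t(\mathbf e_0\ \ \mathbf e_1)=\begin{pmatrix}z_t&\varepsilon Z(\mathcal T_t(\tilde g))\\ \varepsilon Z(\mathcal T_t(g))&z_t\end{pmatrix},$$
where $z_t=\mathbf e_0^{\mathsf T}\mathsf A^t\mathbf e_0\ge1$ is nondecreasing in $t$. Take $t=2\ell$ and $t=2\ell+1$, and apply (2) and Lemma 5(i), (ii). With $\mathsf J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$,
$$\mathsf G:=\mathsf L\mathsf R=\mathsf I+o(1),\qquad \mathsf L(\mathsf A-\mathsf I)\mathsf R=\varepsilon\kappa\mathsf J+o(\varepsilon).$$

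Let $\mathsf P=\mathsf R\mathsf G^{-1}\mathsf L$ and $\mathsf Q=\mathsf I-\mathsf P$. Decompose the space as $\operatorname{ran}\mathsf R\oplus\ker\mathsf L$, using the columns of $\mathsf R$ as a basis of the first summand. The blocks of $\mathsf A$ are
$$\begin{aligned}\mathsf A_{11}&=\mathsf I+\varepsilon\kappa\mathsf J+o(\varepsilon),&\mathsf A_{12}&=\mathsf G^{-1}\mathsf L(\mathsf A-\mathsf I)|_{\ker\mathsf L},\\ \mathsf A_{21}&=\mathsf Q(\mathsf A-\mathsf I)\mathsf R,&\mathsf A_{22}&=(\mathsf A-\mathsf P\mathsf A\mathsf Q)|_{\ker\mathsf L}.\end{aligned}$$
Each of $\mathsf A_{12}$, $\mathsf A_{21}$, and $\mathsf P\mathsf A\mathsf Q$ has norm $\tilde O(\zeta)$.

*Step 2: contraction on $\ker\mathsf L$.* By Lemma 6 and telescoping, $\mathsf A^{t_0}\mathsf R-\mathsf R$ and $\mathsf L\mathsf A^{t_0}-\mathsf L$ have norm $\tilde O(\zeta)$. Hence $\mathsf L\mathsf F\mathsf R=\mathsf I+o(1)$ and $\|\mathsf F\mathsf R\|=O(m)$. Because $\mathsf F$ has rank at most two,
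$$\mathsf F=\mathsf F\mathsf R\,(\mathsf L\mathsf F\mathsf R)^{-1}\,\mathsf L\mathsf F .$$
A unit vector $\mathbf v\in\ker\mathsf L$ has $\|\mathsf L\mathsf F\mathbf v\|=O(m^{-2})$. It follows that $\|\mathsf A^{t_0}\mathbf v\|=O(m^{-1})$.

With $K=3m^4$ and $t\le t_0$, expanding the power gives
$$\|(\mathsf A-\mathsf P\mathsf A\mathsf Q)^t-\mathsf A^t\|\le K\bigl[(1+K\|\mathsf P\mathsf A\mathsf Q\|)^t-1\bigr]=\tilde O(\zeta).$$
So $\|\mathsf A_{22}^t\|\le2K$ for $t\le t_0$, and $\|\mathsf A_{22}^{t_0}\|\le1/4$. The Neumann series now gives $\|(\lambda-\mathsf A_{22})^{-1}\|=\tilde O(1)$ uniformly for $|\lambda|\ge2^{-1/t_0}$.

*Step 3: the two eigenvalues.* In that region, the eigenvalues of $\mathsf A$, with multiplicity, are the zeros of the determinant of the Schur complement
$$\lambda-\mathsf A_{11}-\mathsf A_{12}(\lambda-\mathsf A_{22})^{-1}\mathsf A_{21}=(\lambda-1)\mathsf I-\varepsilon\kappa\mathsf J+o(\varepsilon).$$
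The error is uniform, so every zero is within $o(\varepsilon)$ of $1\pm\kappa\varepsilon$. The discs of radius $\kappa\varepsilon/2$ about these two points lie in the region, since $\varepsilon t_0\to0$. By Rouché's theorem each contains exactly one zero. That zero is real because $\mathsf A$ is real. ∎

**Theorem 2.** *Let $\xi_{\rm tb}(n,m)$ be the largest secrecy gain of a Construction A lattice from a tailbiting code of length $n=2k$ and memory at most $m$. As $k$ and $m$ both tend to infinity, at arbitrary relative rates,*
$$\ln\frac{\gamma^{k}}{\xi_{\rm tb}(n,m)}=(1+o(1))\ln\bigl(2\cosh(\kappa k2^{-m/2})\bigr).$$

*Proof:* One inequality is Theorem 1(b). For the other, first let $k\ge2^{m/3}$ and take $g$ from Proposition 1. The small eigenvalues contribute at most $2^m2^{-k/t_0}=o(1)$ to the trace. Thus
$$Z(\mathcal C(g,k))\le e^{o(k\varepsilon)}\,2\cosh(\kappa k\varepsilon)+o(1),\tag{6}$$
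and Lemma 3 applies. If $k<2^{m/3}$, use memory $\lfloor3\log_2k\rfloor$ instead. Both sides are then $\ln2+o(1)$. ∎

**Corollary 1.** *Let $\xi_{\rm fsd}(n)$ be the largest secrecy gain over all formally self-dual codes of length $n$, and let $n\to\infty$.*

1. *$\xi_{\rm fsd}(n)=(\frac12+o(1))\gamma^{n/2}$.*
2. *If $k2^{-m/2}\to s<\infty$, then $\xi_{\rm tb}(n,m)/\xi_{\rm fsd}(n)\to1/\cosh(\kappa s)$.*
3. *Formally self-dual codes with $2^m$-state trellises can attain $(1-o(1))\xi_{\rm fsd}(n)$ if and only if $2^m/n^2\to\infty$. In that case tailbiting codes attain it.*
4. *If $m\to\infty$, the best tailbiting code of memory at most $m+2$ has at most $1+o(1)$ times the loss of any formally self-dual code with a $2^m$-state trellis.*
5. *A code attaining $(1-o(1))\xi_{\rm fsd}(n)$, with minimum distance $O(\log n)$, can be found deterministically in time polynomial in $n$.*

*Proof:* Items 1 and 2 and the sufficiency in item 3 follow from Theorems 1(a) and 2.

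For necessity, suppose $2^m=O(n^2)$ along a subsequence. Increase $m$ until $2^m=\Theta(n^2)$, which only enlarges the class of codes, and apply Theorem 1(c).

Item 4 follows from Theorems 1(c) and 2, because $\kappa/2\le x^3<\underline\kappa$.

For item 5, take $m=\lfloor3\log_2k\rfloor$. There are polynomially many admissible pairs. Compute $\operatorname{tr}\mathsf A^k\in\mathbb Z[\sqrt2]$ exactly for each and keep the smallest. By (6) it is at most $2+o(1)$. The codeword $g$ has weight at most $2m+2$. ∎

## VI. Numerical Results

Table I compares gains of tailbiting codes reported in [1, App. D] with the leading term in Corollary 1. The leading term is not a bound at finite length, but it is within $0.6\%$ of the last three entries.

**Table I.** Reported secrecy gains and the asymptotic optimum.

| $n$ | 40 | 56 | 70 | 78 | 108 |
|---|---|---|---|---|---|
| Gain in [1] | 12.364 | 42.838 | 128.368 | 241.042 | 2573.53 |
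| $\gamma^{n/2}/2$ | 11.87 | 42.12 | 127.61 | 240.42 | 2585.3 |

## VII. Conclusion and Future Work

Among binary linear formally self-dual codes, tailbiting is asymptotically optimal for secrecy gain exactly when the number of states grows faster than $n^2$. For smaller memories that still tend to infinity, the loss is governed to first order by the single constant $\kappa$.

We have not found a closed form for $\kappa$. The best constant for time-varying trellises, which lies between $\underline\kappa$ and $\kappa$, also remains open, as does the corresponding law for codes over $\mathbb Z_4$.

## Appendix A: Proof of Lemma 5

Since $\tilde g$ is also uniform, estimates that hold with probability $1-o(1)$ need only be proved for $g$. Put $t=2\ell+1\le1.9m+3$.

*Part (iii).* The vector $(\mathsf A-\mathsf I)\mathsf A^j\mathbf e_0$ collects the paths of length $j+1$ from the zero state whose first input is $1$. For $j<m$, these paths end in distinct states, and each has uniformly distributed output. Hence
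$$\mathbb E\,\|(\mathsf A-\mathsf I)\mathsf A^j\mathbf e_0\|^2=2^j(\gamma^2/4)^{j+1}\le2^{-0.543j},$$
using $\gamma^2/2<2^{-0.543}$. Summing the square roots over $j<\ell$ gives $\mathbb E\|\mathsf A^\ell\mathbf e_0\|=O(1)$. Since $0.543\cdot0.95>0.515$, Markov's inequality gives (iii) with probability $1-o(1)$.

*Part (ii).* We have $\mathbb E[z_t-1]=\sum_u\phi(u)^2$, where $u\ne0$, $\deg u<t-m$, and $\phi(u)=\mathbb E\,x^{\mathrm w(ug_1)}$. Some $m+1$ coefficients of $ug_1$ are jointly uniform, so $\phi(u)\le((1+x)/2)^{m+1}\le2^{-m/2}$.

A nonzero polynomial of degree less than $t$ has $2^{o(t)}$ divisors. Indeed, for fixed $r$, irreducible factors of degree at most $r$ contribute a factor polynomial in $t$, and the others contribute at most $2^{t/r}$. Separating $g_1=0$ and summing over $a=ug_1$,
$$\sum_u\phi(u)\le2^{-m-1}\Bigl(2^{t-m}+2^{o(m)}\sum_{\deg a<t}x^{\mathrm w(a)}\Bigr)\le2^{-0.05m+o(m)},$$
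because the inner sum is $2^{t/2}$. Thus $\mathbb E[z_t-1]\le2^{-0.55m+o(m)}$, and (ii) holds with probability $1-o(1)$.

*Part (i).* We compare $g$ with a uniform pair of power series $p$. Fix an admissible $g^\circ$ and let $\mathcal T=\mathcal T_t(g^\circ)$.

If $\mathcal T_t(g)=\mathcal T$, then $D^t$ divides $g_1^\circ g_2+g_2^\circ g_1$. This polynomial has degree at most $2m$ and depends linearly on $g$, with kernel $\{0,g^\circ\}$. So at most $2^{2m+2-t}$ pairs $g$ give $\mathcal T$, and their total probability is at most $2^{-t}$.

On the other hand, $\mathcal T_t(p)=\mathcal T$ exactly when $p$ is a unit multiple of $g^\circ$ modulo $D^t$. This has probability $2^{-t-1}$. Hence every nonnegative function $\psi$ satisfies
$$\mathbb E\bigl[\psi(\mathcal T_t(g))\,\mathbf 1_{g\text{ admissible}}\bigr]\le2\,\mathbb E\bigl[\psi(\mathcal T_t(p))\,\mathbf 1_{p(0)\ne0}\bigr].\tag{7}$$

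Let $r=\lfloor m/4\rfloor$. By (3), on the event $p(0)\neq0$ the sequence $\kappa_j(p)$ is a nonnegative martingale, so it converges almost surely. Both $\kappa_r$ and $\kappa_t$ are functions of $\mathcal T_t$. Also, the mean of $Z(\mathcal T_t(p))$ is $O(m)$. By (7), outside an event of probability $o(1)$, an admissible $g$ satisfies
$$|\kappa_t(g)-\kappa_r(g)|\le\delta,\qquad Z(\mathcal T_t(g))\le m^2 .$$

It remains to show that, with probability bounded below, $g$ is admissible and $\kappa_r(g),\kappa_r(\tilde g)\le\kappa+2\delta$. Choose $j$ and a prefix $p^\circ\bmod D^j$ with $p^\circ(0)\ne0$ and $\kappa_j(p^\circ)\le\kappa+\delta$. Given this prefix, $\kappa_r-\kappa$ is nonnegative and has mean at most $\delta$. It is therefore at most $2\delta$ with probability at least $1/2$.

The first and last $r$ coefficient pairs of $g$ are independent. So both $g$ and $\tilde g$ have this prefix and satisfy this bound with probability at least $4^{-2j-1}$. Condition on any such choice of the two ends. Then $g(0)\ne0$ and $\deg g=m$.

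Each $g_i$ still has $r'=m+1-2r>m/2$ consecutive free coefficients. An irreducible polynomial other than $D$, of degree $d\le r'$, divides both with probability $4^{-d}$. These probabilities sum to at most
$$\tfrac14+\sum_{d\ge2}\frac{2^{-d}}d<0.45 .$$
The event $g_1=0$ has probability at most $2^{-r'}$. Otherwise $g_1$ has at most one irreducible factor of degree above $r'$, and it divides $g_2$ with probability at most $2^{-r'}$. Hence $g$ is admissible with conditional probability at least $1/2$ for large $m$. ∎

## Appendix B: Proof of Lemma 6

Divide time into *blocks* of $b=\lfloor m/2\rfloor$ sections, and put $N=m^{11}$. Let $\alpha(S)$ and $\beta(S)$ be the numbers of $S$-paths that start and that end in the zero state, respectively.

The $S$-paths form a vector space. So the column sums of $\mathsf M_S$ are at most $\alpha(S)$, and its row sums are at most $\beta(S)$. The Schur test gives
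$$\omega(S):=P(S)\|\mathsf M_S\|\le P(S)\sqrt{\alpha(S)\beta(S)}.\tag{8}$$
The weight $\omega$ is submultiplicative under concatenation. For admissible $g$, Lemma 4 shows that it is unchanged by $(g,S)\mapsto(g^\perp,S^c)$.

Call a pair of consecutive blocks *sparse* if the following hold.

- Both blocks are low.
- Every $S$-path on the pair that starts at zero stays at zero throughout the first block.
- Every $S$-path on the pair that ends at zero is at zero throughout the second block.

Call the pair *dense* if $S^c$ is sparse for $g^\perp$, and *bad* if it is neither sparse nor dense.

*Step 1: bad pairs have small weight.* Work on $2b\le m$ sections, and let $X_1,X_2$ be the values of $X$ on the two blocks. Consider a fixed input from the zero state whose first $1$ is in section $j$. Its output is uniform from section $j$ on. Hence
$$\mathbb E_g\,\alpha(S)=1+\tfrac12\sum_{j=1}^{2b}2^{X_{[j,2b]}} .$$
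Let $\alpha'$ count the paths that leave zero in the first block, which correspond to the terms $j\le b$. Averaging over both $g$ and $S$ and using (1),
$$\mathbb E\,\alpha=1+b,\qquad\mathbb E[\alpha'\mathbf 1_{X_2\le0}]\le\tfrac b2\rho^b,\qquad \mathbb E[(\alpha-\alpha')\mathbf 1_{X_1\ge0}]\le\bigl(1+\tfrac b2\bigr)\rho^b .$$
By reversal, $\mathbb E\,\beta=1+b$ as well.

Consider two events. The first is $X_2\le0\le X_1$. The second is that both blocks are low and $\alpha'>0$. In the second case $\alpha\le2\alpha'$, since the paths not counted by $\alpha'$ form a proper subspace. The contribution of either event to $\mathbb E\,\alpha$ is thus at most $(1+b)\rho^b$. By (8) and Cauchy–Schwarz, its expected $\omega$-weight is at most $(1+b)\rho^{b/2}$.

Every bad pair belongs to one of these events after time reversal, or $(g,S)\mapsto(g^\perp,S^c)$, or both, or neither. These operations preserve the law of $g$. By Markov's inequality, outside an event of probability $o(1)$, an admissible $g$ satisfies
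$$\eta:=\sum_{S\text{ bad}}\omega(S)\le\rho^{b/4},\qquad \mathbb E_S\,\alpha\le m^2,\qquad\mathbb E_S\,\beta\le m^2 .\tag{9}$$
The last two means are $Z(\mathcal T_{2b}(g))$ and $Z(\mathcal T_{2b}(\tilde g))$. By (2), their bounds hold on shorter intervals too. They also hold for $g^\perp$. Fix such a $g$.

*Step 2: long strings.* Call a string of at least two blocks sparse, or dense, if all its consecutive pairs are. No block is both low and high, so a string without a bad pair is sparse or dense.

In a sparse string, a path from zero stays at zero until the last block. So $\alpha(S)$ equals the value of $\alpha$ on the last block alone. Likewise $\beta(S)$ equals the value of $\beta$ on the first block. By (8) and (9), the sparse strings of any given length have total weight at most $m^2$. By duality, so do the dense ones. Thus strings of any given length without bad pairs have total weight at most $2m^2$, including strings of zero or one block.

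In any other string, select disjoint bad pairs greedily from the left. The remaining segments contain no bad pair. For any given length of at most $N$ blocks, the strings containing a bad pair therefore have total weight at most
$$\sum_{j\ge1}N^j\eta^j(2m^2)^{j+1}=e^{-\Omega(m)}.\tag{10}$$
Hence $\|\mathsf A^{jb}\|\le3m^2$ for $j\le N$. By (8) and (9), $\|\mathsf A^t\|\le m^2$ for $t\le b$. This proves the first assertion.

For the second, by (10) and Lemma 4, it suffices to show that the sum of $P(S)\mathsf M_S$ over sparse strings $S=(S_1,\dots,S_N)$ is within $O(m^{-3})$ of a matrix of rank at most one.

*Step 3: paths that meet zero.* Call the times in $[b,(N-1)b]$ *interior*. For any $S$, the matrix
$$\mathsf M^0_S=\mathsf M_{S_N}\mathbf e_0\mathbf e_0^{\mathsf T}\mathsf M_{S_1}$$
counts the $S$-paths that are at zero at all interior times.

The sum of $P(S)\mathsf M_S^0$ over all strings whose first and last blocks are low has rank at most one. Such a string is sparse or contains a bad pair. Since $0\le\mathsf M_S^0\le\mathsf M_S$ entrywise, (10) shows that restricting the sum to sparse strings changes it by $e^{-\Omega(m)}$.

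Now let $S$ be sparse, and suppose an $S$-path visits zero at some interior time. Replacing its past by the zero path shows that it stays at zero at all later interior times. The same holds backwards. So $\mathsf M_S-\mathsf M^0_S$ counts the paths that avoid zero at every interior time. It remains to bound
$$\mathsf B=\sum_{S\text{ sparse}}P(S)(\mathsf M_S-\mathsf M_S^0).$$

*Step 4: paths that avoid zero.* The row sums of $\mathsf B$ are at most $\mathbb E\,\beta(S_1)\le m^2$.

Fix a starting state $s$. Let $\mathcal A$ be the set of sparse strings $S$ of $N-1$ blocks that admit an $S$-path from $s$ avoiding zero at all interior times. The sum of column $s$ is at most $P(\mathcal A)\,\mathbb E\,\alpha(S_N)\le m^2P(\mathcal A)$.

For each $S\in\mathcal A$, choose one such path $c$. The Sylvester matrix is nonsingular, so zero output on $m$ consecutive sections forces the zero state. Hence $c$ has at least $\lfloor(N-3)/3\rfloor$ nonzero output coordinates in blocks $2,\dots,N-2$.

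Let $i$ be one of them, in block $j$, and put $S'=S\setminus\{i\}$. There is an $S'$-path from $s$ through the first $j-1$ blocks, namely $c$. There is none through the first $j+1$ blocks. Otherwise its difference with $c$ would be an $S$-path from zero with nonzero output in block $j$, contradicting sparsity.

Thus $S'$ and $s$ determine $j$ up to two choices, and $i$ up to $4b$ choices. Also $P(S')=\sqrt2\,P(S)$. Counting the pairs $(S,i)$ with weight $P(S)$ gives
$$\lfloor(N-3)/3\rfloor\,P(\mathcal A)\le4b .$$
So $P(\mathcal A)=O(m^{-10})$. The Schur test yields $\|\mathsf B\|^2\le m^2\cdot m^2\cdot O(m^{-10})=O(m^{-6})$. ∎

## References

[1] M. F. Bollauf, H.-Y. Lin, and Ø. Ytrehus, "The secrecy gain of formally unimodular lattices on the Gaussian wiretap channel," arXiv:2111.01439, 2021.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[3] F. Oggier, P. Solé, and J.-C. Belfiore, "Lattice codes for the wiretap Gaussian channel: Construction and analysis," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

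[4] J.-C. Belfiore and P. Solé, "Unimodular lattices for the Gaussian wiretap channel," arXiv:1007.0449, 2010.

[5] F. Lin and F. Oggier, "Gaussian wiretap lattice codes from binary self-dual codes," in *Proc. IEEE Inf. Theory Workshop*, 2012.

[6] M. F. Bollauf, H.-Y. Lin, and Ø. Ytrehus, "Formally unimodular packings for the Gaussian wiretap channel," arXiv:2206.14171, 2022.

[7] M. F. Bollauf, H.-Y. Lin, and Ø. Ytrehus, "Secrecy gain of formally unimodular lattices from codes over the integers modulo 4," arXiv:2303.08083, 2023.

[8] S. D. Kominers, "Majorization and Gaussian-mass maximality for Construction-A lattices from binary self-dual codes," arXiv:2606.03482, 2026.

[9] H. Cohn and M. de Courcy-Ireland, "The Gaussian core model in high dimensions," arXiv:1603.09684, 2016.

[10] V. Tarokh and I. F. Blake, "Trellis complexity versus the coding gain of lattices I," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

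[11] A. J. Viterbi, "Error bounds for convolutional codes and an asymptotically optimum decoding algorithm," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[12] N. Shulman and M. Feder, "Improved error exponent for time-invariant and periodically time-variant convolutional codes," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[13] A. Ashikhmin and A. Barg, "Binomial moments of the distance distribution: Bounds and applications," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[14] A. R. Calderbank, G. D. Forney, Jr., and A. Vardy, "Minimal tail-biting trellises: The Golay code and more," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[15] H. Gluesing-Luerssen and G. Schneider, "A MacWilliams identity for convolutional codes: The general case," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[16] G. D. Forney, Jr., "MacWilliams identities for terminated convolutional codes," arXiv:1001.0723, 2010.

[17] V. Privman and M. E. Fisher, "Finite-size effects at first-order transitions," *J. Stat. Phys.*, vol. 33, 1983.

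[18] P. A. Fuhrmann, *A Polynomial Approach to Linear Algebra*. Springer, 1996.

[19] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.
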